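# THE EXISTENCE THRESHOLD FOR MAXIMUM INDIRECT LIKELIHOOD ESTIMATION IN POSITRON EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In idealized positron emission tomography, the maximum indirect likelihood estimator of Koo and Chung is the density on the unit disc whose logarithm is a polynomial of degree $N$ and whose moments equal unbiased estimates computed from $n$ detected lines. These estimates need not be the moments of any density. We determine the largest degree $\hat N_n$ at which the estimator exists. For a continuous, strictly positive emission density, $\hat N_n\sim(4\kappa p_\partial\, n/\log n)^{1/4}$ in probability. Here $p_\partial$ is the minimum of the density on the detector ring and $\kappa$ is a universal constant, given by a Poisson large deviation problem for band-limited functions. The usual bias and variance bound on the Kullback–Leibler loss holds up to any fixed fraction, less than one, of this degree. If the density is supported on a concentric disc of radius $a<1$ and is bounded away from zero and infinity there, then $\hat N_n\sim\log n/\{2\operatorname{arccosh}(1/a)\}$. Over bounded log-densities of Sobolev smoothness $r$, some choice of degree makes the estimator rate optimal if and only if $r>1/2$.

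*Key words and phrases.* PET, SVD, exponential family, MILE, moment problem, phase transition, rate of convergence.

## 1. Introduction

Suppose that $n$ emissions occur independently in the unit disc according to a density $p$, and that for each we record only a line through it with uniformly distributed direction. This is the model of positron emission tomography (PET) studied by Johnstone and Silverman (1990). The singular-value decomposition (SVD) of the Radon operator gives unbiased estimates of the moments of $p$. Koo and Chung (1998; [KC] hereafter) proposed the log-polynomial density having these moments up to degree $N$, and called it the maximum indirect likelihood estimator (MILE).

The MILE is positive and integrates to one, but it exists only if the estimated moments belong to some density. We ask how large $N$ can be before they cease to do so. With direct observations, maximum likelihood is possible up to degrees of order $n^{1/2}$. With indirect observations the integrated variance is of order $N^3/n$, which suggests a limit near $n^{1/3}$. Theorem 2 of [KC] gives existence for $N=o(n^{1/6})$, when $\log p$ has smoothness $r\ge2$.

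Sequences of exponential families for direct data were analyzed by Barron and Sheu (1991). Their perturbation argument gives sufficient conditions for existence, and it underlies both [KC] and the wavelet method of Antoniadis and Bigot (2006). Milanfar, Karl and Willsky (1996) considered tomographic reconstruction from estimated moments. For Gaussian mixtures, Wu and Yang (2020) handled infeasible moments by projecting them onto the moment space. Candès and Sur (2020) found a sharp existence threshold in logistic regression. We know of no earlier sharp threshold for the MILE.

Two other works are close to our argument. Kerkyacharian, Kyriazis, Le Pennec, Petrushev and Picard (2010) showed that the edge of the disc affects the $L_p$ rates, $p\ge4$, of smoothed SVD estimators under white noise; we use their smoothing device. Sen and Virág (2013) showed that the extreme eigenvalue of a random Toeplitz matrix, which governs feasibility of random moments on the circle, is determined by local fluctuations and an extremal problem for band-limited functions. Our proof follows that picture. However, the deviations here are Poisson rather than Gaussian, they occur at a boundary, and we must treat all nonnegative polynomials in two variables rather than a quadratic form.

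It is shown that for continuous, strictly positive $p$ the MILE ceases to exist at degree $(4\kappa p_\partial n/\log n)^{1/4}$, to first order. The failure is caused by about $\log n$ lines that graze the detector ring, and it occurs while the integrated variance is still below $n^{-1/4}$. If $p$ vanishes near the ring, the MILE fails already at a degree of order $\log n$. We also find the best rate of the MILE over bounded log-densities of every Sobolev smoothness $r>0$. The rate $n^{-2r/(2r+3)}$ of [KC] extends to $r>1/2$ and no further.

Section 2 recalls the SVD. Section 3 states existence as a moment problem and defines $\kappa$. The thresholds are given in Section 4 and their consequences for minimaxity in Section 5. Section 6 contains the proofs.

## 2. SVD for PET

### 2.1. The model

Let $\mathscr B$ be the closed unit disc, $d\mu=dx/\pi$ and $e_\omega=(\cos\omega,\sin\omega)$. Densities and unmarked integrals on $\mathscr B$ refer to $\mu$. The line $\{x:x\cdot e_\omega=\cos\alpha\}$ is recorded as $y=(\alpha,\omega)$, with $0\le\alpha\le\pi/2$ and $\omega$ taken modulo $2\pi$. Put
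$$d\sigma=2\pi^{-2}\sin^2\alpha\,d\alpha\,d\omega .$$
The observations $Y_j=(\alpha_j,\omega_j)$ have $\sigma$-density $q=Kp$, where $Kp(y)$ is the mean of $p$ on the chord $y$. In particular $q\le\sup p$.

For $\ell\ge0$ and $k=-\ell,-\ell+2,\dots,\ell$, the singular functions are
$$\phi_{\ell k}(\rho e_\varphi)=(\ell+1)^{1/2}Z_\ell^{|k|}(\rho)e^{ik\varphi},\qquad \psi_{\ell k}(y)=U_\ell(\cos\alpha)e^{ik\omega}.$$
Here $Z_\ell^{|k|}$ is the Zernike polynomial, with $Z_\ell^{|k|}(1)=1$, and $U_\ell(\cos\alpha)=\sin\{(\ell+1)\alpha\}/\sin\alpha$. Both systems are orthonormal and $K\phi_{\ell k}=(\ell+1)^{-1/2}\psi_{\ell k}$ [Johnstone and Silverman (1990)].

Let $\Pi_\ell$ project onto the span of the $\phi_{\ell k}$ with given $\ell$. Define $T$ on polynomials by $T\phi_{\ell k}=(\ell+1)^{1/2}\psi_{\ell k}$. Then $K^*Tg=g$ and
$$Tg(\alpha,\omega)=\sum_\ell U_\ell(\cos\alpha)\,(\Pi_\ell g)(e_\omega).\tag{1}$$

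### 2.2. Lifting to a sphere

We use the standard correspondence between balls and spheres; see Dai and Xu (2013). Write a point of the unit sphere $\mathbb S\subset\mathbb R^4$ as $\zeta=(\zeta_0,\zeta')$, with $\zeta'=(\zeta_1,\zeta_2,\zeta_3)$, and put $x=(\zeta_0,\zeta_1)$. The uniform law on $\mathbb S$ projects to $\mu$ and is also denoted by $\mu$.

Functions on $\mathscr B$ are the functions on $\mathbb S$ that are *invariant* under rotations of $(\zeta_2,\zeta_3)$. This identification preserves polynomial degree. Under it, $\Pi_\ell$ is the projection onto spherical harmonics of degree $\ell$, with kernel $(\ell+1)U_\ell(\zeta\cdot z)$. On its range the spherical Laplacian satisfies $1-\Delta=(\ell+1)^2$.

The detector ring $\{e_\omega\}$ becomes a great circle. Let $d$ be geodesic distance, and let $\vartheta=\arccos|x|$ be the distance to the ring. Every polynomial $g$ of degree at most $N\ge1$ on $\mathbb S$ satisfies
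$$\|g\|_\infty\le CN^3\|g\|_1,\qquad\|\nabla g\|_\infty\le N\|g\|_\infty.\tag{2}$$
The first bound follows from the kernel of $\Pi_\ell$, and the second is Bernstein's inequality on great circles. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $N$.

## 3. Existence as a moment problem

### 3.1. Definition of estimators

Let $\mathscr P_N$ be the real polynomials on $\mathscr B$ of degree at most $N$, and let $\mathscr P_N^+$ be the probability densities among them. The statistic
$$L_n(g)=n^{-1}\sum_{j=1}^nTg(Y_j)$$
is unbiased for $\int gp$, and $L_n(1)=1$. The MILE of degree $N$ is $\hat p_N=e^u/\int e^u$, where $u\in\mathscr P_N$ maximizes
$$l(u)=L_n(u)-\log\int e^u .$$
It satisfies $\int g\hat p_N=L_n(g)$ for $g\in\mathscr P_N$. The usual existence criterion for exponential families takes the following form.

**Lemma 1.** *The MILE of degree $N$ exists if and only if $L_n(g)>0$ for every $g\in\mathscr P_N^+$.*

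**Proof.** Necessity follows from the moment equations. Conversely, for nonconstant $u$ we have $l(tu)/t\to-L_n(\max u-u)<0$ as $t\to\infty$. Thus the concave function $l$ tends to $-\infty$ along every ray of $\mathscr P_N$ modulo constants, and it attains its maximum. □

Existence at one degree therefore implies existence at all lower degrees. Define
$$\hat N_n=\sup\{N:\hat p_N\text{ exists}\}.$$

### 3.2. The threshold constant

Let $\mathscr G$ consist of the probability densities $G$ on $\mathbb R^3$ that are invariant under rotations about the first axis and whose characteristic function $\hat G(\xi)=\int e^{i\xi\cdot u}G(u)\,du$ vanishes for $|\xi|>1$. For $s\ge0$ and $w\in\mathbb R$, put
$$H_G(s,w)=\frac1{4\pi}\int\hat G(\xi)e^{-iw\xi_1}\frac{\sin(s|\xi|)}s\,d\xi,\qquad d\sigma_\infty=2\pi^{-2}s^2\,ds\,dw .$$
These will be the limits of $Tg$ and $\sigma$ near a point of the ring. With $\Phi(z)=e^{-z}-1+z$, define
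$$J(G,t)=t-\int\Phi(tH_G)\,d\sigma_\infty,\qquad\kappa=\inf_{G\in\mathscr G}\ \sup_{t\ge0}J(G,t).\tag{3}$$
Lemma 6 shows that $0<\kappa<\infty$. We have no closed form for $\kappa$.

## 4. Asymptotic results

Our first condition covers any fixed continuous, strictly positive density. Dependence on $n$ is allowed for use in Section 5.

(A1) The density $p=p_n$ converges uniformly to a continuous, strictly positive density $p_\infty$ on $\mathscr B$.

Under (A1), write $p_\partial=\min_{|x|=1}p_\infty(x)$.

**Theorem 1.** *Under* (A1),
$$\frac{\hat N_n^4\log n}{n}\to4\kappa p_\partial\quad\text{in probability.}$$

**Remark 1.** The limit does not involve the density inside the disc. A polynomial of degree $N$ can concentrate on a region of length $N^{-1}$ and depth $N^{-2}$ at the ring. The chords that resolve this region have $\sigma$-measure of order $N^{-4}$, so at the threshold about $\log n$ of them are observed. There are about $N$ such regions, and an unfavorable configuration in one of them destroys the estimator.

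Next we consider an object that does not reach the ring.

(A2) The density $p$ is fixed and vanishes for $|x|>a$, where $0<a<1$.

**Theorem 2.** *Suppose that* (A2) *holds, and put $\Gamma=\operatorname{arccosh}(1/a)$. With probability tending to one:*

(i) $\Gamma\hat N_n\le\frac12\log n+6\log\log n$;

(ii) $\Gamma\hat N_n\ge\frac12\log n-6\log\log n$, *provided that $p$ is bounded away from zero and infinity on $|x|\le a$.*

**Remark 2.** The obstruction in (i) is the ancillary statistic $n^{-1}\sum e^{2i\omega_j}$. The MILE fails because the observed directions are not exactly uniform.

Let $D(p\|f)=\int p\log(p/f)$. Let $D_N(p)$ be the infimum of $D(p\|f)$ over densities with $\log f\in\mathscr P_N$. The next result shows that the MILE remains accurate below the threshold of Theorem 1.

**Theorem 3.** (i) *For each $M$ there are $c$ and $C$ with the following property. If $|\log p|\le M$, $n\ge2$ and $1\le N^4\le cn/\log n$, then $\hat p_N$ exists on an event $\Omega_n$ of probability at least $1-1/n$, and*
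$$E\{D(p\|\hat p_N);\Omega_n\}\le C\{D_N(p)+N^3/n\}.$$

(ii) *Suppose that* (A1) *holds, $N_n\ge1$ and $\limsup N_n^4\log n/n<4\kappa p_\partial$. Then*
$$D(p\|\hat p_{N_n})=O_P\{D_{N_n}(p)+N_n^3/n\}.$$

## 5. Minimaxity of the MILE

For $r,M>0$, let $\mathscr F(r,M)$ be the class of densities with
$$\sum_\ell(\ell+1)^{2r}\|\Pi_\ell\log p\|_2^2\le M,\qquad|\log p|\le M .$$
Up to the value of $M$, the first condition is the ellipsoid (17) of [KC]. It implies a bound of the second kind when $r>3/2$.

As in [KC], $b_n$ is an *achievable rate* for a collection of estimators if one of them has loss $O_P(b_n)$ uniformly over $\mathscr F(r,M)$. It is a *lower rate* if
$$\lim_{c\to0}\liminf_n\ \inf_{\hat p}\ \sup_{p\in\mathscr F(r,M)}P_p\{D(p\|\hat p)\ge cb_n\}=1,$$
where the infimum is over the collection. It is *optimal* if it is both.

**Theorem 4.** *Let $r,M>0$.*

(i) *Among all estimators, the optimal rate is $n^{-2r/(2r+3)}$.*

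(ii) *Among MILEs whose degree $N\le\hat N_n$ is an arbitrary function of the data, the optimal rate is*
$$n^{-2r/(2r+3)}\quad\text{if }r>1/2,\qquad(\log n/n)^{r/2}\quad\text{if }r\le1/2 .$$

**Remark 3.** The exponent in (i) is the familiar one for tomography [Korostelev and Tsybakov (1991)]. We include a proof for this class so that it can be compared with (ii). The MILE loses a logarithmic factor at $r=1/2$ and a power of $n$ below it.

**Remark 4.** Truncation by total degree is used in the simulations of [KC]. Their theory for this ellipsoid uses a space lying between $\mathscr P_N$ and $\mathscr P_{\sqrt2N}$. Lemmas 1 and 9 apply to any space of polynomials containing the constants. Hence Theorem 4 also holds for that truncation, and Theorems 1 and 2 locate its threshold within a factor $\sqrt2$.

## 6. Proof of asymptotic results

We write "w.h.p." for "with probability tending to one."

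### 6.1. Technical lemmas

Fix a smooth even function $0\le\chi\le1$ that equals 1 on $[-2,2]$ and vanishes outside $(-3,3)$. Put $V_N=\sum_\ell\chi\{(\ell+1)/N\}\Pi_\ell$. By (1), the kernel of $TV_N$ is
$$\Lambda_N(y,\zeta)=\sum_{k\ge1}\chi(k/N)\,k\,\frac{\sin k\alpha\,\sin k\beta}{\sin\alpha\,\sin\beta},\qquad\beta=d(\zeta,e_\omega).$$
Let $W=n^{-1}\sum_j\Lambda_N(Y_j,\cdot)-V_Np$. This is a centered random element of $\mathscr P_{3N}$, and
$$L_n(g)=\int g\,(p+W)\qquad\text{for }g\in\mathscr P_N.\tag{4}$$

**Lemma 2.** *We have*
$$|\Lambda_N(y,\zeta)|\le\frac{CN^4}{(1+N\sin\alpha)(1+N\sin\beta)(1+N|\alpha-\beta|)^2},\tag{5}$$
$$\sup_y|\Lambda_N(y,\zeta)|+\int\Lambda_N(y,\zeta)^2\,d\sigma(y)\le\frac{CN^4}{1+N\vartheta(\zeta)}.\tag{6}$$
*Moreover, the operators $V_N$ are uniformly bounded on $L_\infty$.*

**Proof.** Let $R(u)=\frac12\sum_{k\in\mathbb Z}|k|\chi(k/N)e^{iku}$. For $j=0,1,2$, the sequence $k^j|k|\chi(k/N)$ has $\ell_1$-norm $O(N^{j+2})$, and its second differences have $\ell_1$-norm $O(N^j)$. Summation by parts gives
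$$|R^{(j)}(u)|\le CN^{j+2}\{1+N\operatorname{dist}(u,2\pi\mathbb Z)\}^{-2}.$$
Now $2\Lambda_N\sin\alpha\sin\beta=R(\alpha-\beta)-R(\alpha+\beta)$, and $\operatorname{dist}(\alpha+\beta,2\pi\mathbb Z)\ge|\alpha-\beta|$. The difference vanishes when either variable is $0$ or $\pi$. Applying the mean value theorem in each variable that lies within $1/N$ of these values proves (5).

If $x$ has polar angle $\varphi$, then $\sin\beta\ge\max\{\sin\vartheta,|\sin(\omega-\varphi)|\}$. This bounds the supremum in (6). Integrating first in $\alpha$, it also gives
$$\int\Lambda_N^2\,d\sigma\le CN^5\int(1+N\sin\beta)^{-2}d\omega\le CN^4/(1+N\vartheta).$$

Finally, the kernel of $V_N$ at distance $\beta$ is $\sum_{k\ge1}\chi(k/N)k\sin k\beta/\sin\beta$. Three summations by parts bound its numerator by $CN^2(1+N\beta)^{-3}$. The integral of its absolute value against $\sin^2\beta\,d\beta$ is therefore bounded. □

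**Lemma 3.** *Suppose that $p\le M$, $n\ge2$ and $1\le N\le n$. Then $E\|W\|_2^2\le CN^3/n$. With probability at least $1-1/n$,*
$$|W|\le C(\gamma^{1/2}+\gamma)\ \text{ on }\mathbb S,\qquad\text{where }\gamma=\frac{N^4\log n}{n(1+N\vartheta)}.$$
*The constants depend only on $M$.*

**Proof.** By orthonormality, $E\|W\|_2^2\le Mn^{-1}\sum_{\ell<3N}(\ell+1)^2$. Bernstein's probability inequality and (6) give the second bound simultaneously on an $n^{-6}$-net of $O(n^{18})$ points. By (2) and (6), $W$ has Lipschitz constant at most $CN^5$. Passing from the net to $\mathbb S$ therefore costs at most $C/n\le C\gamma$. □

We shall also use the Jackson kernel
$$Q_m(\beta)=\left\{\frac{\sin(m\beta/2)}{m\sin(\beta/2)}\right\}^6,\qquad0\le\beta\le\pi .$$
It is a polynomial in $\cos\beta$ of degree less than $3m$. It satisfies $0\le Q_m\le1$, $Q_m\le C(1+m\beta)^{-6}$ and $1-Q_m\le C(m\beta)^2$, and $Q_m\ge c$ for $\beta\le1/m$.

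### 6.2. The limit at the detector ring

For $u\in\mathbb R^3$, put
$$\zeta_N(u)=(1,u/N)\big/(1+|u|^2/N^2)^{1/2}.$$
This chart covers the hemisphere centered at $e_0$ and maps lines into great circles. In it, $d\mu=(2\pi^2N^3)^{-1}(1+|u|^2/N^2)^{-2}du$.

For $g_N\in\mathscr P_N^+$, write $g_N\Rightarrow G$ if $g_N\,d\mu$, read in this chart, converges in total variation to the probability measure $G\,du$. Write $g^\omega$ for the rotation of $g$ through the angle $\omega$ in the disc.

**Lemma 4.** (i) *If $g_N\in\mathscr P_N^+$ and $N\int d(\cdot,e_0)g_N$ is bounded, then $g_N\Rightarrow G$ along a subsequence, for some $G\in\mathscr G$.*

(ii) *For every $G\in\mathscr G$ there are $g_N\in\mathscr P_N^+$ with $g_N\Rightarrow G$.*

**Proof.** (i) By (2), the functions $g_N\circ\zeta_N/(2\pi^2N^3)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to an axially symmetric $G\ge0$. The moment bound gives tightness, so $\int G=1$ and $g_N\Rightarrow G$.

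Fix $u$ and a unit vector $e$. Let $\gamma_N$ be the unit-speed great circle that starts at $\zeta_N(u)$ and follows the image of the line $u+se$. The function $s\mapsto g_N(\gamma_N(s/N))$ is a trigonometric sum with frequencies in $[-1,1]$. It is thus orthogonal to every Schwartz function $f$ whose Fourier transform vanishes on $[-1,1]$. By dominated convergence, $\int G(u+se)f(s)\,ds=0$. Taking Fourier transforms in $u$ shows that $\hat G(\xi)=0$ when $|\xi\cdot e|>1$. Hence $G\in\mathscr G$.

(ii) For even $k$, define
$$F_k(\zeta)=(2\pi)^{-3}\int\hat G(\xi)(\zeta_0-i\xi\cdot\zeta')^k\,d\xi .$$
These are uniformly bounded, real, invariant polynomials of degree at most $k$. We claim that $\liminf_k\min F_k\ge0$. Consider any sequence of points $\zeta$ indexed by $k$. By evenness we may assume $\zeta_0\ge0$, and after passing to a subsequence there are two cases.

If $\sqrt k|\zeta'|\to\infty$, then $F_k(\zeta)\to0$ by dominated convergence, since
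$$|\zeta_0-i\xi\cdot\zeta'|^2\le1-|\zeta'|^2(1-|\xi|^2).$$
If $\sqrt k\zeta'\to b$, then, uniformly for $|\xi|\le1$,
$$(\zeta_0-i\xi\cdot\zeta')^k=\exp\big[-ik\xi\cdot\zeta'-\{|b|^2-(\xi\cdot b)^2\}/2\big]+o(1).$$
For $b=0$ this gives $F_k(\zeta)=G(k\zeta')+o(1)$. For $b\ne0$ the Riemann–Lebesgue lemma gives $F_k(\zeta)\to0$. The claim follows.

Fix $\varepsilon,\eta\in(0,1)$. Let $k$ be the largest even integer not exceeding $(1-\varepsilon)N$, and let $m=\lfloor\varepsilon N/3\rfloor$. For large $N$, the function $(F_k+\eta)Q_m(d(\cdot,e_0))$ is a nonnegative element of $\mathscr P_N$. In the chart it converges locally uniformly to
$$\{G((1-\varepsilon)u)+\eta\}\left\{\frac{\sin(\varepsilon|u|/6)}{\varepsilon|u|/6}\right\}^6 .$$
The decay of $Q_m$ gives tightness, so the normalized functions converge in the sense of $\Rightarrow$. Their limits tend to $G$ in $L_1$ as $\eta\to0$ and then $\varepsilon\to0$. A diagonal choice proves (ii). □

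**Lemma 5.** *Suppose that $g_N\Rightarrow G\in\mathscr G$. Put $h_N(s,w)=N^{-4}Tg_N(s/N,w/N)$ for $s\le\pi N/2$, $|w|\le\pi N$, and $h_N=0$ elsewhere.*

(i) *$h_N\to H_G$ uniformly and in $L_2(\sigma_\infty)$. Moreover, $\int H_G^2\,d\sigma_\infty$ is bounded by an absolute constant.*

(ii) *Suppose also that* (A1) *holds, that $N\to\infty$ with $n$, and that $\omega_N\to\omega$. Let $X=N^{-4}Tg_N^{\omega_N}(Y_1)$. Then, for every real $t$,*
$$N^4E(1-e^{-tX})\to p_\infty(e_\omega)J(G,t).\tag{7}$$

**Proof.** Let $\|\cdot\|_*$ be the sum of the uniform and $L_2(\sigma_\infty)$ norms. Rescale $\Lambda_N(\cdot,\zeta)$ in the same way as $Tg_N$, and call the result $\lambda_{N,\zeta}$. Then $h_N=\int\lambda_{N,\zeta}\,g_N(\zeta)\,d\mu(\zeta)$. By (6), $\|\lambda_{N,\zeta}\|_*\le C$ for all $\zeta$.

For fixed $u$, convergence of Riemann sums shows that $\lambda_{N,\zeta_N(u)}$ tends locally uniformly to
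$$\lambda_u(s,w)=\int_0^\infty\chi(k)k\,\frac{\sin ks\,\sin kb}{sb}\,dk=\frac1{4\pi}\int\chi(|\xi|)e^{i\xi\cdot u-iw\xi_1}\frac{\sin(s|\xi|)}s\,d\xi,$$
where $b=|u-(w,0,0)|$. We have $1+N\sin\alpha\le(1+N\sin\beta)(1+N|\alpha-\beta|)$ and $\big|N\beta-|w|\big|\le|u|$. Hence (5) gives
$$|\lambda_{N,\zeta_N(u)}(s,w)|\le C_u(1+s)^{-2}\big(1+\big|s-|w|\big|\big)^{-1}.$$
This envelope vanishes at infinity and belongs to $L_2(\sigma_\infty)$, so the convergence holds in $\|\cdot\|_*$. Since $H_G=\int\lambda_uG(u)\,du$, Minkowski's inequality and dominated convergence prove (i).

For (ii), write $1-e^{-tX}=tX-\Phi(tX)$. We have $N^4EX=\int g_N^{\omega_N}p\to p_\infty(e_\omega)$. By (i), $\Phi(th_N)\to\Phi(tH_G)$ in $L_1(\sigma_\infty)$. In the rotated and rescaled coordinates, the density of $N^4q\,d\sigma$ with respect to $\sigma_\infty$ is bounded. It tends pointwise to $p_\infty(e_\omega)$, because the chords shrink to $e_\omega$. This proves (7). □

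**Lemma 6.** *Every $H_G$, $G\in\mathscr G$, takes negative values, and $0<\kappa<\infty$. There is a finite $t_0$ such that*
$$\max_{0\le t\le t_0}J(G,t)\ge\kappa\qquad\text{for all }G\in\mathscr G .$$

**Proof.** The definition gives $|H_G|\le C/(1+s)$ and $|\nabla H_G|\le C$, uniformly in $G$. Evaluating a Gaussian sine transform gives
$$R\int_0^\infty H_G(s,w)s^2e^{-s^2/(2R^2)}ds=c\int\hat G(\xi/R)e^{-iw\xi_1/R}|\xi|e^{-|\xi|^2/2}d\xi .$$
The right side has a positive limit as $R\to\infty$, so $H_G\not\equiv0$. It is also uniformly bounded, so $H=H_G$ satisfies
$$\left|\int_0^\infty H(s,w)s^2e^{-s^2/(2R^2)}ds\right|\le C/R\qquad\text{for all }w\text{ and }R>0.\tag{8}$$
By monotone convergence, a continuous nonnegative function satisfying (8) is zero. Thus $H_G$ is negative somewhere, and $J(G,t)/t\to-\infty$ as $t\to\infty$. This gives $\kappa<\infty$. By Lemmas 4(ii) and 5(i), $J(G,t)\ge t-Ct^2$ for $0\le t\le1$, uniformly in $G$. This gives $\kappa>0$.

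Suppose that no $t_0$ exists. Then there are $G_k$ with $J(G_k,\cdot)<\kappa$ on $[0,k]$. Each of these concave functions has its maximum beyond $k$, so $J(G_k,k)\ge J(G_k,0)=0$. With $H_k=H_{G_k}$, this says that $\int\Phi(kH_k)\,d\sigma_\infty\le k$. Now $\Phi(z)\ge z^2/2$ for $z\le0$, and $\Phi(z)\ge z^2/(2+|z|)$ for all $z$. Therefore
$$\int(H_k^-)^2d\sigma_\infty\le2/k,\qquad\int H_k^2\,d\sigma_\infty\le2/k+\|H_k\|_\infty .$$
If $\|H_k\|_\infty\to0$ along a subsequence, then $J(G_k,2\kappa)\to2\kappa$, which is impossible. Hence $|H_k(s_k,w_k)|\ge c$ at some points, and $s_k$ is bounded. A subsequence of $H_k(s,w_k+w)$ then converges locally uniformly to a continuous, nonzero, nonnegative function satisfying (8). This is a contradiction. □

### 6.3. Proof of Theorem 1

In the next two lemmas we assume (A1) and
$$v:=n/N^4\sim\tau\log N,\qquad0<\tau<\infty .$$

**Lemma 7.** *Suppose that $\tau\kappa p_\partial>1$ and $0<\varepsilon<1$. There is a $\delta>0$ such that w.h.p. $L_n(g)\ge\delta$ for all $g\in\mathscr P^+_{(1-\varepsilon)N}$.*

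**Proof.** Choose $\delta$ so that $\tau(\kappa p_\partial-3\delta t_0)>1$ and $p\ge4\delta$ for large $n$. By Lemma 3 there are constants $B$ and $R$ such that w.h.p.
$$\|p\|_\infty+\|W\|_\infty\le B,\qquad|W|\le\delta/4\ \text{ on }\{N\vartheta\ge R\}.\tag{9}$$

*Step 1: polynomials concentrated at the ring.* For fixed $A$, let $\mathscr C_N(A)$ consist of the $g\in\mathscr P_N^+$ with $N\int d(\cdot,e_\omega)g\le A$ for some $\omega$. With $X_g=N^{-4}Tg(Y_1)$, we have
$$\liminf_n\ \inf_{g\in\mathscr C_N(A)}\ \max_{0\le t\le t_0}N^4E(1-e^{-tX_g})\ge\kappa p_\partial .$$
Indeed, from any sequence of such $g$, Lemma 4(i) extracts a subsequence whose centers converge and whose rotations to $e_0$ converge to some $G\in\mathscr G$. Lemma 6 and (7) then apply. Chernoff's bound now gives, uniformly on $\mathscr C_N(A)$,
$$P\{L_n(g)\le3\delta\}\le\exp[-v\{\kappa p_\partial-3\delta t_0-o(1)\}]=o(1/N).$$

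The set $\mathscr C_N(A)$ contains a $(\delta/B)$-net in $L_1$ with $O(N)$ elements. To see this, round $\omega$ to a multiple of $1/N$. The mass of $g$ outside the ball of radius $\rho/N$ about the rounded center is at most $(A+1)/\rho$. Inside that ball, the rescaled functions $N^{-3}g$ lie in a fixed compact set of continuous functions, by (2).

A union bound, (4) and (9) show that w.h.p. $L_n\ge2\delta$ on $\mathscr C_N(A)$.

*Step 2: arbitrary polynomials.* Put $m=\lfloor\varepsilon N/3\rfloor$. Normalize $Q_m(d(\zeta,z))$ to a symmetric kernel $k(\zeta,z)$ with integral one in each variable. The bounds on $Q_m$ give $\int k(\zeta,z)d(\zeta,z)\,d\mu(z)\le C/m$. For $g\in\mathscr P^+_{(1-\varepsilon)N}$ and $z\in\mathbb S$, define
$$\pi(z)=\int g\,k(\cdot,z),\qquad g_z=\frac{g\,k(\cdot,z)}{\pi(z)},\qquad\rho(z)=N\int d(\cdot,z)g_z .$$
Then $\pi$ is a density, each $g_z$ is a polynomial density on $\mathbb S$ of degree at most $N$, and
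$$L_n(g)=\int\pi(z)\left\{\int g_z(p+W)\right\}d\mu(z),\qquad\int\pi\rho\le C/\varepsilon.\tag{10}$$
By Markov's inequality we can choose $A$, independently of $g$, so that $\{\rho>A\}$ has $\pi$-mass at most $\delta/(2\delta+B)$. On this set the inner integral in (10) is at least $-B$.

Now let $\rho(z)\le A$, and put $A'=R+AB/\delta$. If $N\vartheta(z)\le A'$, average $g_z$ over rotations of $(\zeta_2,\zeta_3)$. This leaves the inner integral unchanged and produces an element of $\mathscr C_N(A+A')$. By Step 1 the inner integral is at least $2\delta$.

If $N\vartheta(z)>A'$, then $g_z$ gives mass at most $\delta/B$ to $\{N\vartheta<R\}$. By (9) the inner integral is at least $4\delta-\delta/4-\delta\ge2\delta$.

Substituting these bounds in (10) gives $L_n(g)\ge\delta$, on an event that does not depend on $g$. □

**Lemma 8.** *If $\tau\kappa p_\partial<1$, then w.h.p. $L_n(g)<0$ for some $g\in\mathscr P_N^+$.*

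**Proof.** Choose $G\in\mathscr G$ with $\tau p_\partial\sup_{t\ge0}J(G,t)<1$, and take $g_N\Rightarrow G$. The convex function
$$I(z)=\sup_{t\in\mathbb R}\{p_\partial J(G,t)-tz\}$$
is finite for $z<p_\partial$, because $J(G,t)\le t$ and $J(G,t)/t\to-\infty$ as $t\to\infty$. It is therefore continuous at $0$, where $\tau I(0)<1$. Fix $\delta>0$ with $\tau I(-2\delta)<1$.

Let $p_\infty(e_{\varphi})=p_\partial$ and $b=\log N$. For $1\le i\le N/b^2$, put $\varphi_i=\varphi+2ib/N$ and
$$E_i=\{y:\alpha<b/N,\ |\omega-\varphi_i|<b/N\}.$$
These sets are disjoint, and $\varphi_i\to\varphi$ uniformly in $i$. Split $N^{-4}Tg_N^{\varphi_i}$ into its part $X_i'$ on $E_i$ and its part $X_i''$ off $E_i$. Then
$$vL_n(g_N^{\varphi_i})=S_i+\sum_j\{X_i''(Y_j)-EX_i''\},\qquad S_i=\sum_jX_i'(Y_j)+nEX_i''.$$
By Lemma 5(i), $\|X_i''\|_\infty=o(1)$ and $nE(X_i'')^2=o(v)$, uniformly in $i$. By Bernstein's inequality, the centered sum exceeds $\delta v$ with probability at most $N^{-2}$ for large $n$. It thus suffices to show that w.h.p. some $S_i<-\delta v$.

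The total variation distance between the binomial law with parameters $(n,\theta)$ and the Poisson law with mean $n\theta$ is at most $\theta$ [Barbour and Hall (1984)]. Since $P(Y_1\in\bigcup E_i)\to0$, we may replace the observations in $\bigcup E_i$ by a Poisson process of intensity $nq\,d\sigma$. The $S_i$ are then independent. By (7), for each real $t$ and uniformly in $i$,
$$v^{-1}\log Ee^{-tS_i}=-N^4\{tE(X_i'+X_i'')-E\Phi(tX_i')\}\to-p_\partial J(G,t).$$
The limit is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6] therefore gives the large deviation lower bound for $S_i/v$, with speed $v$ and rate function $I$, along every sequence of indices $i$. Hence, for some $c>0$ and large $n$,
$$\min_iP(S_i<-\delta v)\ge\exp[-v\{I(-2\delta)+o(1)\}]\ge N^{-1+c}.$$
There are $\lfloor N/b^2\rfloor$ independent trials, so w.h.p. one succeeds. □

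**Proof of Theorem 1.** For $N=\lfloor(\lambda n/\log n)^{1/4}\rfloor$ we have $\tau=4/\lambda$. If $\lambda<4\kappa p_\partial$, Lemmas 1 and 7 give $\hat N_n\ge\lfloor(1-\varepsilon)N\rfloor$ w.h.p., for every $\varepsilon\in(0,1)$. If $\lambda>4\kappa p_\partial$, Lemmas 1 and 8 give $\hat N_n<N$ w.h.p. □

### 6.4. Proof of Theorem 2

Write $t=\cos\alpha$, $z=x_1+ix_2$ and $b_j=4^{-j}\binom{2j}j$. The operator $K^*$ averages over the lines through $x$, so
$$K^*t^{2j}=b_j|x|^{2j},\qquad K^*(t^{2j}e^{2i\omega})=\frac{jb_j}{j+1}z^2|x|^{2j-2},\qquad\int t^{2j}d\sigma=\frac{b_j}{j+1}.$$
By the SVD, $T|x|^{2j}$ is an even polynomial in $t$. Likewise, for $j\ge1$, $T(z^2|x|^{2j-2})$ is $e^{2i\omega}$ times an even polynomial orthogonal to the constants. Since $K^*T$ is the identity,
$$T|x|^{2j}=\frac{t^{2j}}{b_j},\qquad T(z^2|x|^{2j-2})=\left(\frac{j+1}{jb_j}t^{2j}-\frac1j\right)e^{2i\omega}.$$
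Note that $1/j=\int|x|^{2j-2}$. Thus, for every radial polynomial $g$,
$$Tg=A_g(t),\qquad T(z^2g)=\left\{B_g(t)-\int g\right\}e^{2i\omega},\tag{11}$$
where the polynomials $A_g$ and $B_g$ obey
$$A_{g(\cdot/a)}(t)=A_g(t/a),\qquad B_{g(\cdot/a)}(t)=a^2B_g(t/a).$$

Let $\mathcal T_k$ be the Chebyshev polynomial of the first kind, with $k=\lfloor N/2\rfloor-1$. Put $g_0(x)=\mathcal T_k(|x|)^2$ and $g=g_0(\cdot/a)$. Since $0\le g_0\le1$ on $\mathscr B$, (6) bounds $|A_{g_0}|$ and $|B_{g_0}|$ by $CN^4$ on $[0,1]$. Every observed line has $t\le a$. With $\bar Z=n^{-1}\sum e^{2i\omega_j}$, (11) therefore yields
$$L_n(g)\le CN^4,\qquad|L_n(z^2g)|\ge|\bar Z|\int g-CN^4 .$$
If $\hat p_N$ exists, its moment equations give $|L_n(z^2g)|\le L_n(g)$. Integration over $|x|\ge1-1/N$ gives $\int g\ge ce^{\Gamma N}/N$ for large $N$. Existence thus implies
$$|\bar Z|\le CN^5e^{-\Gamma N}.$$
For $N=\lceil(\frac12\log n+6\log\log n)/\Gamma\rceil$, this requires $\sqrt n|\bar Z|\le C/\log n$. The variables $e^{2i\omega_j}$ are independent and uniform on the circle, so by the central limit theorem this event has probability tending to zero. This proves (i).

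For (ii), let $g\in\mathscr P_N^+$. Apply Chebyshev's bound on the growth of polynomials along diameters, and then (2) on the disc of radius $a$. This gives
$$\|g\|_\infty\le e^{\Gamma N}\sup_{|x|\le a}g\le CN^3e^{\Gamma N}\int gp .$$
By (4), $L_n(g)\ge(1-CN^3e^{\Gamma N}\|W\|_2)\int gp$. For $N=\lfloor(\frac12\log n-5\log\log n)/\Gamma\rfloor$, Lemma 3 gives $N^3e^{\Gamma N}\|W\|_2=O_P\{(\log n)^{-1/2}\}$. Lemma 1 completes the proof. □

### 6.5. Proof of Theorem 3

It is enough to find one well-behaved density with the estimated moments.

**Lemma 9.** *Suppose that $p$ and $f$ take values in $[c_1,c_2]\subset(0,\infty)$, and that $\int gf=L_n(g)$ for $g\in\mathscr P_N$. Then $\hat p_N$ exists and*
$$D(p\|\hat p_N)\le C(c_1,c_2)\{D_N(p)+\|f-p\|_2^2\}.$$

**Proof.** Existence follows from Lemma 1. The MILE minimizes $D(f\|\cdot)$ over the exponential family. For $y,y'\in[c_1,c_2]$ and $z>0$, the function $\mathrm{kl}(y,z)=y\log(y/z)-y+z$ satisfies
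$$\mathrm{kl}(y,z)\le C\{\mathrm{kl}(y',z)+(y-y')^2\}.$$
Indeed, $\mathrm{kl}(y,z)$ is comparable to $(y-z)^2$ for $z\in[c_1/2,2c_2]$, and to $z+|\log z|$ otherwise. Integrate this inequality to pass from $p$ to $f$, use the minimizing property, and integrate it again to pass back. □

For part (i), take $f=p+W$. If $c$ is small, Lemma 3 gives $\|W\|_\infty\le e^{-M}/2$ with probability at least $1-1/n$. Now use (4), Lemma 9 and the bound on $E\|W\|_2^2$.

For part (ii), we may pass to a subsequence on which $N_n^4\log n/n$ converges. If the limit is zero, (i) applies. Otherwise choose $\varepsilon>0$ and $N\asymp N_n$ such that $N_n\le(1-2\varepsilon)N$ and Lemma 7 applies to $N$. We work on the event where its conclusion and (9) hold. Put $N'=\lfloor(1-\varepsilon)N\rfloor$. The function $p+W$ may now be negative near the ring, and we repair it in two steps.

*A bounded positive solution.* The functional $L_n(g)-\delta\int g$ is nonnegative on the nonnegative elements of $\mathscr P_{N'}$. By the Hahn–Banach and Riesz representation theorems, it is given by a positive measure $\nu$ on $\mathscr B$. Lift $\nu$ to an invariant measure on $\mathbb S$. Then $\nu$ and $(p+W-\delta)\,d\mu$ agree on all spherical polynomials of degree at most $N'$.

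Let $\mathcal A$ denote averaging over geodesic balls of radius $\eta/N$, where $0<\eta<1$. It is self-adjoint and does not increase polynomial degree. Hence the invariant function
$$f_1=\mathcal A\nu+\delta+(p+W)-\mathcal A(p+W)$$
represents $L_n$ on $\mathscr P_{N'}$. By (A1), (2) and (9),
$$\|(p+W)-\mathcal A(p+W)\|_\infty\le3\eta B+o(1).$$
Thus $f_1\ge\delta/2$ for a small fixed $\eta$ and large $n$. Testing $\nu$ against $Q_m(d(\cdot,z))$ with $m=\lfloor N'/3\rfloor$ shows that each ball of radius $\eta/N$ has $\nu$-mass $O(N^{-3})$. Therefore $f_1\le C$.

*Confining the change to the ring.* Put $b=Q_m(2\vartheta)$, now with $m=\lfloor\eta'N\rfloor$. Since $\cos2\vartheta=2|x|^2-1$, we have $b\in\mathscr P_{6m}$. Choose $\eta'>0$ so small that, for large $n$, $N_n+6m\le N'$ and $(1-b)B\le\delta/4$ on $\{N\vartheta<R\}$. Define
$$f=bf_1+(1-b)(p+W).$$
For $g\in\mathscr P_{N_n}$ we have $gb\in\mathscr P_{N'}$, so $\int gf=L_n(g)$. By (9), $(1-b)|W|\le\delta/4$ everywhere, so $\delta/4\le f\le C$. Finally,
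$$\|f-p\|_2^2\le C\int b^2+2\|W\|_2^2=O(N^{-2})+O_P(N^3/n).$$
Since $n\asymp N^4\log N$, the first term is $o(N^3/n)$. Lemma 9 proves (ii). □

### 6.6. Proof of Theorem 4

*Upper bound for the MILE.* For $N\ge3$, let $u=V_{\lfloor N/3\rfloor}\log p\in\mathscr P_N$. Uniformly on $\mathscr F(r,M)$, Lemma 2 gives $\|u\|_\infty\le C$, and the ellipsoid condition gives $\|u-\log p\|_2^2\le CN^{-2r}$. Therefore
$$D_N(p)\le\int p\,\Phi(\log p-u)\le CN^{-2r}.$$
Let $N$ be the integer part of $\min\{n^{1/(2r+3)},(cn/\log n)^{1/4}\}$. By Theorem 3(i), the MILE of degree $\min(N,\hat N_n)$ achieves the rates in (ii).

*Lower bound for the MILE.* Let $m=\lceil(5\kappa n/\log n)^{1/4}\rceil$ and
$$b(x)=\mathcal T_m(x_1)=\{U_m(x_1)-U_{m-2}(x_1)\}/2 .$$
Each $U_\ell(x_1)$ is a unit vector in the range of $\Pi_\ell$. So $|b|\le1$, $\int b^2=1/2$ and $b$ is orthogonal to $\mathscr P_{m-3}$. Take $p_n$ proportional to $\exp(\varepsilon_nb)$, with $\varepsilon_n=cm^{-r}$. For small $c$ we have $p_n\in\mathscr F(r,M)$, and $p_n\to1$ uniformly. Theorem 1 gives $\hat N_n\le m-3$ w.h.p.

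On this event, for every $N\le\hat N_n$, the function $z=\log(p_n/\hat p_N)$ satisfies $\int zb=\varepsilon_n/2$. The inequality $\Phi(z)\ge yz-y^2$ holds for $|y|\le1$. Taking $y=\varepsilon_nb/2$, we obtain for large $n$
$$D(p_n\|\hat p_N)=\int p_n\Phi(z)\ge\tfrac12\int\Phi(z)\ge\varepsilon_n^2/16 .$$
Thus $(\log n/n)^{r/2}$ is a lower rate for MILEs, however the degree is selected.

*Upper bound in* (i) *for $r\le1/2$.* For $0<r<1$, the spectral theorem gives
$$\sum_\ell\{\ell(\ell+2)\}^r\|\Pi_\ell f\|_2^2=c_r\int_0^\infty t^{-1-r}\iint\{f(\zeta)-f(z)\}^2k_t(\zeta,z)\,d\mu(\zeta)\,d\mu(z)\,dt,$$
where $k_t\ge0$ is the heat kernel of $\mathbb S$. The exponential is Lipschitz on $[-M,M]$, so $p$ itself lies in a fixed ellipsoid of order $r$. By Lemma 3, the observable function $V_Np+W$ has mean squared $L_2$ error $O(N^{-2r}+N^3/n)$.

Project this function in $L_2$ onto the convex set of densities with values in $[e^{-M},e^M]$. Projection does not increase the error, and on this set $D(p\|f)\le e^M\|p-f\|_2^2$. Now take $N\asymp n^{1/(2r+3)}$.

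*Lower bound in* (i). Let $m=\lceil n^{1/(2r+3)}\rceil$, and let $\psi\ne0$ be a smooth function on $\mathbb R^2$ supported in the unit disc. Choose $k\asymp m^2$ points $x^{(j)}$ in $|x|\le1/2$ that are $3/m$ apart. Put
$$b_j(x)=\psi(m(x-x^{(j)})),\qquad h_j=m^{-2}\Delta b_j .$$
On functions of $x$, the spherical Laplacian is $\sum_{i,i'}(\delta_{ii'}-x_ix_{i'})\partial_i\partial_{i'}-3x\cdot\nabla$. For large $m$ it is uniformly elliptic on these supports. The $h_j$ are therefore bounded, have mean zero and disjoint supports, and satisfy $\|h_j\|_2\asymp1/m$. For $\theta\in\{0,1\}^k$, set
$$p_\theta=1+\varepsilon m^{-r}\sum_j\theta_jh_j .$$
For each integer $i\ge0$ we have $\|(1-\Delta)^i\log p_\theta\|_2\le C_i\varepsilon m^{2i-r}$. Hölder's inequality in the spectral expansion then shows that $p_\theta\in\mathscr F(r,M)$ for small $\varepsilon$. The same argument applied to $\sum\theta_jb_j$ gives
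$$\Big\|K\sum_j\theta_jh_j\Big\|_{L_2(\sigma)}^2\le m^{-4}\sum_\ell(\ell+1)^3\Big\|\Pi_\ell\sum_j\theta_jb_j\Big\|_2^2\le C/m .$$
Hence the law of the sample is within Kullback–Leibler distance $C\varepsilon^2nm^{-2r-1}\le C\varepsilon^2m^2$ of $\sigma^n$.

By the Varshamov–Gilbert bound, at least $e^{cm^2}$ of the $p_\theta$ have pairwise squared Hellinger distances at least $c\varepsilon^2m^{-2r}$. Since $D$ dominates squared Hellinger distance, Fano's lemma shows that, for some $\theta$, any given estimator has loss at least $c\varepsilon^2m^{-2r}$ with probability at least $1-C\varepsilon^2-o(1)$. Letting $\varepsilon\to0$ shows that $n^{-2r/(2r+3)}$ is a lower rate for all estimators, including MILEs. □
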